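# A short proof of the exponential speedup from quantum uploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Putterman and Cotler showed that third moments of an unknown state can be learned exponentially faster by encoding it at once than by first processing it on noisy hardware, even when encoding is the noisier operation. Here we give a short, self-contained proof. We view the three-copy cyclic permutation as a network of wires joining the learner's gates, so that Cauchy–Schwarz bounds the information in an experiment by a product with one factor per gate. This single inequality handles both noisy circuits and noiseless depth-one circuits. It also raises the tolerated ratio of encoding noise to physical noise from $19/12$ to $5/3$. The extension to cubic observables and the companion speedup for classical shadows are included.

## I. Introduction

A quantum state produced by an experiment reaches the processor unencoded, and the noise it suffers there can destroy the advantage of multi-copy measurements [2]. Kannan, Putterman and Cotler [1] proposed *uploading* the state into an error-correcting code before doing anything else. Their main separation, Theorem 3 of Ref. [1], says that delaying the upload by even one layer of gates multiplies the cost of estimating $\operatorname{tr}\rho^3$ by $\exp(\Omega(\lambda n))$. Here $n$ is the number of qubits and $\lambda$ is the physical noise rate.

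Most of the work is in the lower bound. Ref. [1] imports two lemmas on Haar-random states from Ref. [3] and proves a martingale bound for learning trees. For noisy circuits, it decomposes operators into Pauli sectors and evaluates the norm of a six-term operator. Depth-one circuits receive a separate, long analysis of loops in a contraction graph, and nonlocal observables use Lévy's lemma.

In this work we prove the theorem from two elementary inequalities.

1. A *cycle inequality* (Lemma 4) treats both classes of circuits. It leaves one application of Hölder's inequality and one diagonal $4\times4$ matrix to compute.
2. A classical inequality for products of polynomials (Lemma 2) lets us resample the unknown state between experiments. Its two-experiment case gives all the concentration over Haar-random states that we need.

Both are proved in full, and no result of Refs. [1, 3] is assumed.

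## II. Raw and Uploaded Experiments

We use the access models of Ref. [1]. Let $\mathcal D_\lambda$ depolarize every qubit of a register, so that it multiplies a Pauli string of weight $m$ by $(1-\lambda)^m$. Each experiment consumes three copies of $\rho$, and only classical data is kept between experiments.

The *raw* learner suffers $\mathcal D_\lambda$, applies a layer of two-qubit gates, suffers $\mathcal D_\lambda$ again, and may then measure arbitrarily. It may instead measure directly after a noiseless depth-one circuit. All its choices are adaptive, and $N_{\rm raw}$ denotes its optimal number of experiments.

The *uploading* learner receives $\mathcal D_{\lambda'}(\rho)^{\otimes3}$, suffers no further noise, and uses $N_{\rm inj}$ experiments. Ref. [1] also constructs a surface-code gadget realizing this model. The separation theorem compares the two models, so we neither use nor reprove that construction.

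## III. Speedups from Uploading

### A. Third moments

**Theorem 1 (Third moments and cubic observables, informal).** *For small constant $\lambda>0$ and $\lambda'\le c\lambda$,*
$$N_{\rm raw}/N_{\rm inj}\ge\exp(\Omega(\lambda n)).$$
*One may take any $c<5/3$ for the distinguishing task of Ref. [1], and any $c<5/4$ for estimating $\operatorname{tr}\rho^3$ or a fixed cubic observable $\operatorname{tr}(O\rho^3)$.*

Theorem 5 is the formal statement and also covers the nonlocal observables of Ref. [1]. As in that paper, the constants come from an expansion in small $\lambda$. Our lower bound itself implies the one stated there at every noise rate.

### B. Classical shadows

**Theorem 2 (Shallow shadows, informal).** *Consider estimating a Pauli operator on $k$ contiguous qubits with brickwork shadows. For $c<3/2$, small constant $\lambda>0$ and $\lambda'\le c\lambda$, one has $N_{\rm raw}/N_{\rm inj}\ge\exp(\Omega(\lambda k))$.*

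The corresponding constant in Ref. [1] is $5/4$. Theorem 6 is the formal statement.

## IV. Discussion

The first two moments of the hard ensembles match, so their three-copy averages differ essentially by the cyclic permutation. That permutation is made of wires with two ends each, which is why a global optimization over circuits splits into estimates for single gates. The weakest estimate is the one for gates joining two copies of the same qubit. We have not optimized it, and we do not claim that $5/3$ is the best constant.

---

# Supplemental Material

## S1. Related Work

**Noisy quantum learning.** Ref. [1] is the closest work. From it we take the models, the hard ensembles, the $\chi^2$ strategy of Lemma 3, the reductions for observables, and both third-moment algorithms. We also use its observation that a gate preserves the traceless operators on its support. Refs. [2, 6] study the related question of when the advantage of quantum memory survives noise. The single-layer shadow calculation in Section S4 is standard [13, 14].

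One step of Ref. [1] needs repair. With $\eta=1-\lambda$, it evaluates site by site a map that damps weight-$m$ Pauli strings by $\eta^{m+\lceil m/2\rceil}$. The ceiling is not additive: a string of weight three on each of two sites is damped by $\eta^9$, not $\eta^{10}$. Using $m/2$ in its place gives the constant $3/2$ instead of $19/12$. Our proof avoids this step and shows that the stated lower bound is nevertheless true.

**Resampling Haar-random states.** Lemma 2 is a form of the indistinguishability principle of Ye, Liu and Deng [3], which extends the single-copy argument of Ref. [4]. Ref. [5] gives another short route to the single-copy case. We derive the principle from Bombieri's inequality [9], using Reznick's proof [10] and the Gaussian viewpoint of Arias-de-Reyna [11].

**Network inequalities.** The Cauchy–Schwarz step in Lemma 4 is a case of Finner's inequality [7]. Renou et al. [8] used it in the same way for quantum networks with bipartite sources. The map $K_F$ below is the measurement information channel of Liu and Acharya [12]. Our contribution is to apply the network inequality to this map, with the cyclic permutation in the role of the network state.

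## S2. Preliminaries

Throughout, $d=2^n$, $\eta=1-\lambda$ and $a=1-\lambda'>0$. Noise rates are fixed and $n\to\infty$. Algorithms must succeed with probability $2/3$. Our lower bounds for the distinguishing task hold even for success probability $3/5$.

We write $\|\cdot\|$ for the operator norm and $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$. Adjoints, the order $\preceq$ and the trace $\operatorname{Tr}$ of superoperators refer to this inner product.

A *site* consists of the three copies of one qubit. Let $\pi$ cyclically permute a site, and set
$$C=\pi^{\otimes n},\qquad H=(C+C^\dagger)/2 .$$
Then $\operatorname{tr}[(O\otimes I\otimes I)C\rho^{\otimes3}]=\operatorname{tr}(O\rho^3)$.

### 1. The distinguishing task

**Definition 1 (Third-moment testing [1]).** Choose $v$ uniformly from $p=(\frac14,\frac14,0)$ and $q=(\frac13,\frac1{12},\frac1{12})$, and draw independent Haar-random unit vectors $\psi_1,\psi_2,\psi_3$. The task is to determine $v$ from copies of
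$$\rho=\frac{I}{2d}+\sum_{j=1}^3v_j|\psi_j\rangle\langle\psi_j| .$$
We write $\sigma_v=\mathbb E_v\,\rho^{\otimes3}$.

**Lemma 1 (Mean states).** *We have $\sigma_v\succeq I/(8d^3)$ and*
$$d^3(\sigma_q-\sigma_p)=H/72+E,\qquad\|E\|=O(1/d).$$

*Proof.* The first claim follows from $\rho\succeq I/(2d)$. For the second, recall that $\mathbb E|\psi\rangle\langle\psi|^{\otimes m}$ is the sum of all permutations of $m$ copies divided by $d(d+1)\cdots(d+m-1)$. Expanding $\rho^{\otimes3}$ and collecting permutations gives, in operator norm,
$$d^3\sigma_v=I+\Big(\sum_jv_j^2\Big)\sum_{i<i'}\mathsf{SWAP}_{ii'}+\Big(\sum_jv_j^3\Big)(C+C^\dagger)+O(1/d).$$
Finally, $\sum p_j^2=\sum q_j^2=1/8$ and $\sum q_j^3-\sum p_j^3=1/144$. ∎

### 2. Resampling the state

**Lemma 2 (Resampling).** *For positive semidefinite operators $F_1,\dots,F_T$ on three copies,*
$$\mathbb E_v\prod_t\operatorname{tr}(F_t\rho^{\otimes3})\ge e^{-9T^2/(2d)}\prod_t\operatorname{tr}(F_t\sigma_v).$$

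*Proof.* Give complex polynomials the norm $\|f\|_G^2=\mathbb E|f(g)|^2$, where $g$ is a standard complex Gaussian vector. Monomials are orthogonal with $\|z^\alpha\|_G^2=\alpha!$. Hence multiplication by $f$ has adjoint $\bar f(\partial)$, where the bar conjugates coefficients. The Leibniz rule reads
$$\bar f(\partial)(fh)=\sum_\alpha\frac1{\alpha!}\,(\partial^\alpha f)\cdot\overline{\partial^\alpha f}(\partial)h .$$
Pairing with $h$ gives, for homogeneous $f$,
$$\|fh\|_G^2=\sum_\alpha\frac1{\alpha!}\big\|\overline{\partial^\alpha f}(\partial)h\big\|_G^2\ge\|f\|_G^2\,\|h\|_G^2,\tag{S1}$$
where we kept only the terms with $|\alpha|=\deg f$.

Diagonalizing $F_t$ and expanding $\rho^{\otimes 3}$ writes $\operatorname{tr}(F_t\rho^{\otimes3})$ as a sum of terms $|f(\psi)|^2$. Each $f$ is a polynomial of degree at most three, homogeneous in each $\psi_j$. It suffices to prove the inequality for one term $|f_t|^2$ from each factor.

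Write standard Gaussian vectors in $\mathbb C^d$ as $g_j=\sqrt d\,r_j\psi_j$. The radii are independent of the directions, and
$$1\le\mathbb E\,r_j^{2m}=\prod_{i=0}^{m-1}(1+i/d)\le e^{m^2/(2d)} .$$
Since $\prod_tf_t$ has degree at most $3T$, these bounds and (S1) give
$$e^{9T^2/(2d)}\,\mathbb E\prod_t|f_t(\psi)|^2\ge\mathbb E\prod_t|f_t(g/\sqrt d)|^2\ge\prod_t\mathbb E|f_t(g/\sqrt d)|^2\ge\prod_t\mathbb E|f_t(\psi)|^2.\qquad∎$$

The case $T=2$ gives concentration. Let $A$ be Hermitian with $\|A\|\le1$, and put $x=\operatorname{tr}(A\rho^{\otimes3})$. Taking $F_{1,2}=I\pm A$ yields $1-\mathbb Ex^2\ge(1-18/d)(1-(\mathbb Ex)^2)$, so
$$\operatorname{Var}_v\operatorname{tr}(A\rho^{\otimes3})\le18/d.\tag{S2}$$

### 3. From one experiment to many

For a POVM $F=\{F_s\}$ with nonzero effects, define
$$K_F(X)=\sum_s\frac{\operatorname{tr}(F_sX)}{\operatorname{tr}F_s}F_s,\qquad\text{so that}\qquad\langle X,K_FX\rangle=\sum_s\frac{|\operatorname{tr}(F_sX)|^2}{\operatorname{tr}F_s}.$$
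The inequalities $|\operatorname{tr}(F_sX)|^2\le\operatorname{tr}(F_s)\operatorname{tr}(F_sX^\dagger X)$ and $\operatorname{tr}F_s^2\le(\operatorname{tr}F_s)^2$ show that
$$0\preceq K_F\preceq\mathrm{id},\qquad\operatorname{Tr}K_F\le\operatorname{tr}I.\tag{S3}$$

**Lemma 3 (Adaptive protocols).** *Suppose every three-copy POVM available to an adaptive protocol satisfies $d^{-3}\langle C,K_FC\rangle\le\delta$. Then third-moment testing requires $\Omega(\min\{\sqrt d,1/\delta\})$ experiments.*

*Proof.* Fix the protocol's random seed. Let $\mu_v$ be the law of its $T$ outcomes under hypothesis $v$, and let $\nu_v$ be the law when each experiment instead receives a fresh $\sigma_v$. A transcript determines the effects $F_1,\dots,F_T$. Lemma 2 therefore gives $\mu_v\ge(1-9T^2/(2d))\nu_v$ pointwise, and so $d_{\rm TV}(\mu_v,\nu_v)\le9T^2/(2d)$.

The seminorm $|X|=(d^{-3}\langle X,K_FX\rangle)^{1/2}$ satisfies $|X^\dagger|=|X|\le\|X\|$. By Lemma 1, the $\chi^2$ divergence between the outcomes of $F$ on $\sigma_p$ and on $\sigma_q$ is
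$$\sum_s\frac{(\operatorname{tr}F_s(\sigma_q-\sigma_p))^2}{\operatorname{tr}(F_s\sigma_q)}\le8\,|H/72+E|^2=O(\delta+d^{-2}).$$
Relative entropy is at most $\chi^2$, so its chain rule and Pinsker's inequality give
$$d_{\rm TV}(\mu_p,\mu_q)\le9T^2/d+O\Big(\sqrt{T(\delta+d^{-2})}\Big).$$
Success probability $3/5$ requires the left side to be at least $1/5$. ∎

## S3. Exponential Speedup for Third Moments

### 1. Lower bound for raw protocols

**Definition 2 (Raw protocol).** In each experiment the learner partitions the $3n$ qubits of $\rho^{\otimes3}$ into *blocks* $B$ of size one or two. It then does one of the following.

- **(a)** It applies $\Phi=\bigotimes_B\Phi_B$, where $\Phi_B=\mathcal D_\lambda\,\mathcal U_B\,\mathcal D_\lambda$ and $\mathcal U_B$ is a unitary channel, and then measures any POVM on all the qubits.
- **(b)** It measures a tensor product of arbitrary POVMs on the blocks.

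Every choice may depend on the outcomes of earlier experiments.

Type (a) is the model of Ref. [1] for circuits of depth at least two. Type (b) contains its depth-one circuits with product ancillas, with or without input noise.

Call a block *internal* if it consists of two qubits of one site, and *external* otherwise. The map $J(M)=(M\otimes I)\,\mathsf{SWAP}/\sqrt2$ is an isometry from one-qubit operators to two-qubit operators.

**Lemma 4 (Cycle inequality).** *For superoperators $K_B\succeq0$ on the blocks,*
$$d^{-3}\Big\langle C,\Big(\bigotimes_BK_B\Big)C\Big\rangle\le\prod_{B\text{ external}}\Big(\frac{\operatorname{Tr}K_B^2}{4^{|B|}}\Big)^{1/2}\prod_{B\text{ internal}}\|J^\dagger K_BJ\| .$$

*Proof.* Let $x^+$ be the qubit following $x$ in the cycle at its site. Then
$$C=\sum_{z\in\{0,1\}^{3n}}\bigotimes_Be_B(z),\qquad e_B(z)=\bigotimes_{x\in B}|z_x\rangle\langle z_{x^+}|,$$
and hence
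$$\Big\langle C,\Big(\bigotimes_BK_B\Big)C\Big\rangle=\sum_{z,z'}\prod_B\langle e_B(z),K_Be_B(z')\rangle.\tag{S4}$$
Regard each factor as an array in the variables $y_x=(z_x,z'_x)$. The variable $y_{x^+}$ occurs only in the blocks containing $x$ and $x^+$.

The array of an external block lists the matrix entries of $K_B$, so its $\ell_2$ norm is $(\operatorname{Tr}K_B^2)^{1/2}$.

For an internal block $\{x,x^+\}$, the variable $y_{x^+}$ occurs nowhere else, and we sum over it first. Since
$$\sum_b|i\rangle\langle b|\otimes|b\rangle\langle j|=\sqrt2\,J(|i\rangle\langle j|),$$
the resulting array lists the entries of the $4\times4$ matrix $2J^\dagger K_BJ$. Its $\ell_2$ norm is at most $4\|J^\dagger K_BJ\|$.

Every remaining variable now occurs in exactly two different arrays. Merge any two arrays by multiplying them and summing over their shared variables. This preserves the two-occurrence property, and by Cauchy–Schwarz the new $\ell_2$ norm is at most the product of the old ones. Repeating until a scalar remains bounds (S4) by the product of all the norms. Divide by $d^3=\prod_B2^{|B|}$. ∎

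**Theorem 3 (Raw lower bound).** *Put*
$$u=\frac{1+3\eta^6}{4},\qquad w=\frac{1+3\eta^8}{4},\qquad\theta=u\sqrt w,\qquad\bar\theta=\max\{\theta,2^{-1/2}\}.$$
*Every raw protocol for third-moment testing uses $\Omega(\bar\theta^{-n})=\Omega(\min\{2^{n/2},\theta^{-n}\})$ experiments.*

*Proof.* Let $F$ be the POVM that an experiment induces on $\rho^{\otimes3}$. By Lemma 3 it suffices to show that $d^{-3}\langle C,K_FC\rangle\le\bar\theta^n$.

*Type (b).* Here $K_F=\bigotimes_BK_B$, where $K_B$ is the map associated with the POVM on $B$. By (S3), $K_B\preceq\mathrm{id}$ and $\operatorname{Tr}K_B^2\le2^{|B|}$. In Lemma 4, each internal block thus contributes at most $1$, and each qubit of an external block at most $2^{-1/2}$. Every site has a qubit in an external block, so the product is at most $2^{-n/2}$.

*Type (a).* Here $F_s=\Phi^\dagger(M_s)$ for a POVM $M$, and $\operatorname{tr}F_s=\operatorname{tr}M_s$ because $\Phi$ is unital. Hence
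$$K_F=\Phi^\dagger K_M\Phi\preceq\bigotimes_BK_B,\qquad K_B=\Phi_B^\dagger\Phi_B .$$
For an external block, Hölder's inequality for Schatten norms of superoperators gives
$$\operatorname{Tr}K_B^2=\|\mathcal D_\lambda\mathcal U_B\mathcal D_\lambda\|_4^4\le\|\mathcal D_\lambda\|_8^8=(1+3\eta^8)^{|B|}.$$
Each of its qubits therefore contributes at most $\sqrt w$.

For an internal block, let $L$ fix the identity and multiply traceless operators by $\eta^2$. Then $\mathcal D_\lambda^2\preceq L$, and $L$ commutes with $\mathcal U_B$. So $K_B\preceq\mathcal D_\lambda L\mathcal D_\lambda$, which multiplies Paulis of weight $0,1,2$ by $1,\eta^4,\eta^6$.

For a one-qubit Pauli $Q$, the unit vector $J(Q/\sqrt2)=\frac14\sum_{R\in\{I,X,Y,Z\}}QR\otimes R$ is spread evenly over four Pauli strings. Their weights are $0,2,2,2$ if $Q=I$, and $1,1,2,2$ otherwise. Different $Q$ involve disjoint sets of strings. Thus $J^\dagger\mathcal D_\lambda L\mathcal D_\lambda J$ is diagonal, with entries $u$ and $(\eta^4+\eta^6)/2$. The second is at most $u$ because $2\eta^4\le1+\eta^6$. Hence $\|J^\dagger K_BJ\|\le u$.

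A site with an internal block contributes at most $u\sqrt w=\theta$. Any other site contributes at most $w^{3/2}\le\theta$. ∎

**Remark (Comparison at every noise rate).** The lower bound stated in Ref. [1] is $\Omega(\min\{2^{n/2},(d+1)^2(d+2)^2/R_n\})$, where
$$R_n=2(1+9\eta^6+6\eta^{10})^n+2(1+9\eta^6-6\eta^{10})^n-12(1+3\eta^6)^n+8 .$$
Theorem 3 implies it. If $\eta\le0.95$, then $\theta<0.7<2^{-1/2}$, and we obtain $\Omega(2^{n/2})$.

If $\eta\ge0.95$, the second entry of the minimum is $O(\theta_0^{-n})$ with $\theta_0=(1+9\eta^6+6\eta^{10})/16$. Setting $x=\eta^2$ and using $\sqrt w\le(1+w)/2$ gives
$$\theta_0-\theta\ge\tfrac3{32}(1-x)\,(3x^5+3x^6-1-x-x^2-x^4).$$
The last bracket is positive at $x=0.9025$, and its quotient by $x^5$ is increasing. Hence $\theta\le\theta_0$.

### 2. Lower bound for cubic observables

We consider two families. A *fixed* observable is $O=O_0\otimes I$, where $O_0\ne0$ is a Hermitian operator on $k$ qubits that does not depend on $n$. This includes $I$ and $Z_1$. A *nonlocal* observable is $O=I+bP$, where $b$ is a real constant and $P\neq I$ is a Pauli string of any weight.

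**Corollary 3.1.** *For either family, estimating $\operatorname{tr}(O\rho^3)$ to sufficiently small constant accuracy takes $\Omega(\bar\theta^{-n})$ raw experiments.*

*Proof.* First let $O=I+bP$, allowing $b=0$. By unitary invariance $\mathbb E_v\rho^3$ is a multiple of $I$, so $\mathbb E_v\operatorname{tr}(O\rho^3)=\operatorname{tr}(H\sigma_v)$. Since $\operatorname{tr}H^2=(d^3+d)/2$, Lemma 1 shows that the two means differ by $1/144+O(1/d)$. Applying (S2) to the rescaled Hermitian part of $(O\otimes I\otimes I)C$ shows that both variances are $O(1/d)$. An estimate to accuracy $1/400$ thus solves the testing task with probability $2/3-o(1)$, and Theorem 3 applies.

For fixed $O$, let $\tau$ be a pure eigenstate of $O_0$ with eigenvalue $\xi\ne0$. Give the learner $\tau\otimes\rho$, with $\rho$ drawn as in Definition 1 on $n-k$ qubits. Its target is then $\xi\operatorname{tr}\rho^3$, so it again solves the testing task.

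At most $3k$ qubits of $\rho^{\otimes3}$ share a block with a qubit of $\tau^{\otimes3}$. Absorb $\tau^{\otimes3}$, and all operations on blocks meeting it, into the final measurement. By (S3), the bound $K_F\preceq\bigotimes_BK_B$ still holds for both types, with each of those at most $3k$ qubits forming a block with $K_B=\mathrm{id}$. Such a block contributes $1$ in place of $\sqrt w$ or $2^{-1/2}$, a loss of at most a factor two. Lemma 3 now applies on $n-k$ qubits with $\delta=8^k\bar\theta^{n-k}=O(\bar\theta^n)$. ∎

### 3. Upper bounds with uploading

**Theorem 4 (Uploaded upper bounds).** *Put*
$$\gamma=\frac{1+9a^2+6a^3}{16},\qquad\beta=\frac{(1-3a^{-2})^2+12a^{-6}}{16}.$$
*The following numbers of uploaded experiments suffice:*

1. *$O(\gamma^{-2n})$ for third-moment testing, provided $\gamma^2>1/2$;*
2. *$O(\beta^n/\epsilon^2)$ for estimating $\operatorname{tr}(O\rho^3)$ to accuracy $\epsilon$, for fixed $O$ and arbitrary $\rho$;*
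3. *$O(\tilde\beta^n/\epsilon^2)$ for the same task with nonlocal $O$, where $\tilde\beta\le1+7\lambda'+O(\lambda'^2)$.*

*Proof.* Write $\mathcal D=\mathcal D_{\lambda'}$. Multiplying two swaps, each equal to $\frac12\sum_QQ\otimes Q$, gives
$$\pi=(I+W_2+iW_3)/4,\tag{S5}$$
where $W_2$ is a sum of nine Pauli strings of weight two and $W_3$ is a signed sum of six of weight three.

(1) Measure $H$ in each experiment and average the $T$ outcomes. This is the cycle test, and its mean given $\rho$ is $\operatorname{tr}(\mathcal D(H)\rho^{\otimes3})$, where $\|\mathcal D(H)\|\le1$. By (S5),
$$d^{-3}\langle H,\mathcal DH\rangle=\frac12\gamma^n+\frac12\Big(\frac{1+9a^2-6a^3}{16}\Big)^n\ge\frac{\gamma^n}2 .$$
By Lemma 1, the means under the two hypotheses differ by at least $\gamma^n/144-O(1/d)$. By (S2), the average has total variance at most $1/T+18/d$. Since $1/d=o(\gamma^{2n})$, Chebyshev's inequality shows that $T=O(\gamma^{-2n})$ suffices.

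(2) Measure the Hermitian part of $G=\mathcal D^{-1}((O\otimes I\otimes I)C)$. The outcome has mean $\operatorname{tr}(O\rho^3)$ and modulus at most $\|G\|$, so $O(\|G\|^2/\epsilon^2)$ experiments suffice.

For fixed $O$, the operator $G$ is a fixed operator tensored with $n-k$ copies of
$$\mathcal D^{-1}(\pi)=(I+a^{-2}W_2+ia^{-3}W_3)/4 .$$
The eigenvalues of $\pi$ are the cube roots of unity. By (S5), $W_2$ and $W_3$ therefore commute, with joint eigenvalues $(3,0)$ and $(-3,\pm2\sqrt3)$. The latter give the larger modulus, so $\|\mathcal D^{-1}(\pi)\|^2=\beta$.

(3) Use the same estimator. Now $G$ is a linear combination of two tensor products, with site factors $\mathcal D^{-1}(V)$ for $V=(Q\otimes I\otimes I)\pi$ and $Q$ a Pauli. Let $\tilde\beta$ be their largest squared norm. The case $Q=I$ gives $\beta=1+6\lambda'+O(\lambda'^2)$, and by symmetry it remains to treat $Q=Z$.

Let $\mathcal E_i(X)=\frac14\sum_RR_iXR_i$ fully depolarize copy $i$. Then $\mathcal D^{-1}=\mathrm{id}+\lambda'\sum_i(\mathrm{id}-\mathcal E_i)+O(\lambda'^2)$. Conjugation by $V$ moves $R_i$ to a neighbouring copy, replacing $R$ by $ZRZ$ when $i=1$. Hence
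$$V^\dagger\mathcal D^{-1}(V)=I+\lambda'(3I-S/2)+O(\lambda'^2),$$
where $S$ is the sum of the three swaps, one of them conjugated by $Z$ on one of its qubits.

The operator $S$ preserves Hamming weight. It equals $3$ on weights zero and three. On weights one and two it is a symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $\pm1$. Its spectrum thus lies in $[-1,3]$, and $\|\mathcal D^{-1}(V)\|\le1+\frac72\lambda'+O(\lambda'^2)$. ∎

### 4. The separation

**Theorem 5 (Uploading speedup).** *For third-moment testing, whenever $\gamma^2>\bar\theta$,*
$$N_{\rm raw}/N_{\rm inj}=\Omega\big((\gamma^2/\bar\theta)^n\big).\tag{S6}$$
*For estimation to small constant accuracy, the ratio is $\Omega((\beta\bar\theta)^{-n})$ for fixed observables and $\Omega((\tilde\beta\bar\theta)^{-n})$ for nonlocal ones.*

*In particular, let $c_*=5/3$, $5/4$ and $15/14$ for these three tasks, respectively. For every $c<c_*$ there is $\lambda_0>0$ such that*
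$$N_{\rm raw}/N_{\rm inj}\ge\exp(\Omega(\lambda n))\qquad\text{whenever }0<\lambda\le\lambda_0\text{ and }\lambda'\le c\lambda .$$

*Proof.* Divide the bounds of Theorem 3 and Corollary 3.1 by those of Theorem 4, noting that $\gamma^2>\bar\theta$ implies $\gamma^2>1/2$. For small noise $\bar\theta=\theta$, and up to second-order terms
$$-\log\theta=\tfrac{15}2\lambda,\qquad-\log\gamma^2=\tfrac92\lambda',\qquad\log\beta=6\lambda',\qquad\log\tilde\beta\le7\lambda' .$$
The three values of $c_*$ are $\frac{15}2$ divided by $\frac92$, $6$ and $7$. ∎

Taking $c=19/12$ recovers the separation of Ref. [1]. By the Remark, (S6) also covers every pair $(\lambda,\lambda')$ at which the lower bound and cycle-test bound stated there give an exponential ratio. Some restriction to small $\lambda$ must accompany the linear condition: at $\lambda=2/3$, the inequality $\lambda'<19\lambda/12$ would admit $\lambda'=1$, which erases the input.

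## S4. Exponential Speedup for Classical Shadows

Let $P$ be a Pauli string of weight $k$ on contiguous qubits. A depth-$\ell$ shadow experiment applies $\ell\ge0$ brickwork layers of uniformly random two-qubit Clifford gates to one copy. It then measures each qubit in a uniformly random Pauli basis. A raw experiment suffers $\mathcal D_\lambda$ at the input and after every layer. An uploaded experiment suffers only $\mathcal D_{\lambda'}$ at the input.

We follow the two-point argument of Ref. [1]. Keeping the square of the damping factor improves the constant, and a depth-one calculation replaces the shallow-shadow bound imported there from Ref. [13].

**Theorem 6 (Shadow speedup).** *For estimating $\operatorname{tr}(P\rho)$ to accuracy $\epsilon\le1/4$, with $\lambda<1$,*
$$\frac{N_{\rm raw}}{N_{\rm inj}}=\Omega\bigg(\Big[\frac{a^2}{\eta^2}\min\Big\{\frac1\eta,\frac3{\sqrt5}\Big\}\Big]^k\bigg).$$

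*Proof.* Call a shot *aligned* if the circuit maps $P$, up to sign, to a product of the measured Paulis. Let $\chi=\pm1$ be the measured value of this signed product. Let $\omega_\ell$ be the probability of alignment and $\omega_*=\sup_\ell\omega_\ell$.

We have $\omega_0=3^{-k}$. At depth one, $P$ meets at most $k/2+1$ blocks. Each aligns independently with probability $3/15$, or $1/3$ for an unpaired qubit. Hence $\omega_*\ge5^{-k/2-1}$.

The uploading learner picks a depth with $\omega_\ell\ge\omega_*/2$. It records $\chi/(a^k\omega_\ell)$ on aligned shots and zero otherwise. This estimator is unbiased with second moment $a^{-2k}/\omega_\ell$, so $N_{\rm inj}=O(\epsilon^{-2}a^{-2k}/\omega_*)$.

The raw learner must distinguish the states $(I\pm2\epsilon P)/d$. Unaligned shots give uniform outcomes under both. Aligned shots give outcome probabilities $(1\pm2\epsilon s\chi)/d$, where $s$ is the total damping of $P$, so their relative entropy is $O(\epsilon^2s^2)$.

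At depth zero, $s=\eta^k$. At any other depth $s\le\eta^{3k/2}$, because the weight after the first layer is at least $k/2$. The chain rule and Pinsker's inequality give
$$N_{\rm raw}=\Omega\bigg(\frac{1}{\epsilon^2\eta^{2k}\max\{3^{-k},\,\eta^k\omega_*\}}\bigg).$$
Divide by $N_{\rm inj}$ and use the lower bound on $\omega_*$. ∎

To first order the bracket in Theorem 6 is $1+3\lambda-2\lambda'$, which proves Theorem 2. The bound of Ref. [1] has $\min\{e^{\lambda/2},3^{1/4}\}$ in place of our minimum. It follows at every noise rate, since $1/\eta\ge e^{\lambda/2}$ and $3/\sqrt5>3^{1/4}$.

## References

[1] I. Kannan, H. Putterman and J. Cotler, *Fault-tolerant quantum processing of physical experiments*, arXiv:2605.02057.

[2] J. Cotler, W. Gong and I. Kannan, *Noisy quantum learning theory*, arXiv:2512.10929.

[3] Q. Ye, Z. Liu and D.-L. Deng, *Exponential advantage from one more replica in estimating nonlinear properties of quantum states*, arXiv:2509.24000.

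[4] S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, arXiv:2111.05881.

[5] O. Akresh and J. Beckey, *Tight bounds for purity and product testing from partial transposition*, arXiv:2608.27217.

[6] W. Li, Q. Ye and D.-L. Deng, *Absence and presence of noise-robust quantum learning advantage*, arXiv:2612.11662.

[7] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab. **20**, 1893 (1992).

[8] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner, *Limits on correlations in networks for quantum and no-signaling resources*, arXiv:1901.08287.

[9] B. Beauzamy, E. Bombieri, P. Enflo and H. L. Montgomery, *Products of polynomials in many variables*, J. Number Theory **36**, 219 (1990).

[10] B. Reznick, *An inequality for products of polynomials*, Proc. Amer. Math. Soc. **117**, 1063 (1993).

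[11] J. Arias-de-Reyna, *Gaussian variables, polynomials and permanents*, Linear Algebra Appl. **285**, 107 (1998).

[12] Y. Liu and J. Acharya, *Quantum state testing with restricted measurements*, arXiv:2408.17439.

[13] H.-Y. Hu et al., *Demonstration of robust and efficient quantum property learning with shallow shadows*, arXiv:2402.17911.

[14] P.-G. Rozon, N. Bao and K. Agarwal, *Optimal twirling depths for shadow tomography in the presence of noise*, arXiv:2311.10137.
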